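# Circumscribed Guarded Rules on Sparse Data: All of ELEMENTARY on a Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the data complexity of querying in the guarded fragment GF with circumscription of unary predicates. Lutz and Manière showed that it is elementary for every fixed query and that, for every $k$, some query is $k$-Exp-hard on databases that contain large cliques. We prove that guarded existential rules with prioritized minimization and an atomic query define *every* elementary property of words, of ordered databases, and of connected databases of bounded degree. They thus capture ELEMENTARY on these classes. More generally, it suffices that the size of a database is elementary in the length of a longest induced path, and for atomic queries no non-elementary bound suffices. We also obtain a dichotomy for databases whose Gaifman graphs come from a class closed under induced subgraphs. If the class has bounded tree-depth, then every union of conjunctive queries under a circumscribed GF ontology is first-order rewritable. Otherwise, there are $k$-Exp-hard atomic queries for every $k$.

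## 1 Introduction

Circumscription makes a logic non-monotonic by keeping only the models in which selected predicates are minimal. When only unary predicates are minimized or fixed, many description logics remain decidable (Bonatti, Lutz, and Wolter 2009), with data complexity at the second level of the polynomial hierarchy (Lutz, Manière, and Nolte 2023). Lutz and Manière (2024) discovered that the guarded fragment GF behaves very differently. Every fixed query has elementary data complexity, but for every $k$ some query is $k$-Exp-hard. This already holds for guarded existential rules and atomic queries.

Their hardness proof needs a particular kind of data. To obtain a tape, it lists in the database all pairs of positions that are *not* consecutive, which creates a large clique. There is a good reason for this: binary predicates vary, so a model may add edges to a successor relation, and GF cannot say that a relation is functional. One might thus hope for much better upper bounds on sparse data. Without circumscription, guarded rules translate into guarded second-order logic (Bienvenu et al. 2014) and hence define only regular languages on words.

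Hardness also leaves open what can be expressed. For example, Lukumbuzya, Ortiz, and Šimkus (2023) show that a coNP-complete query language with closed predicates misses some coNP properties. Existential rules capture Exp when they are weakly guarded and have stratified negation (Gottlob, Rudolph, and Šimkus 2014), and they capture the decidable homomorphism-closed properties when their chase terminates (Bourgaux et al. 2021). Both results go beyond guarded rules. This leads to two questions. *On which databases can the elementary upper bound be improved? And where it cannot, which elementary properties are expressible?*

We begin with databases of bounded tree-depth. There, every union of conjunctive queries under a circumscribed GF ontology is first-order rewritable, so its data complexity is in AC$^0$. The proof combines a well-quasi-ordering argument in the style of Ding (1992) with surjective homomorphisms, whose relevance to closed predicates was observed by Lutz, Seylan, and Wolter (2019).

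Our main result is that paths already give the opposite extreme. Guarded existential rules, with a preference order and without fixed predicates, define every elementary property of words given by a successor relation. No order needs to be present in the data. It is enough that each database contains an induced path whose length is at least a fixed iterated logarithm of its size. This covers, for instance, all connected databases of degree at most $d$. Together with the upper bound of Lutz and Manière, it determines the expressive power on such classes exactly.

The main new step is to obtain a successor relation without listing its complement. A single minimality test excludes all *forks* from a relation on the data. The ontology then walks along the part of the order that is already known to be correct, and checks that a second successor of its last element would create a fork. Proving uniqueness of successors one element at a time is reminiscent of Goldfarb (1984). From Lutz and Manière we take prioritized error predicates, propagation along an order, and nested binary counters.

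The two bounds meet. For every class of Gaifman graphs that is closed under induced subgraphs, either all queries are in AC$^0$ or there are $k$-Exp-hard queries for all $k$. On the connected graphs of such a class, ELEMENTARY is captured exactly when the class omits a star. We also show that the iterated logarithm is optimal for atomic queries, and that it is undecidable whether a given query is in $k$-Exp.

## 2 Preliminaries

We follow the conventions of Lutz and Manière (2024). In GF, every quantifier is relativized to an atom that contains all free variables of the formula in its scope. Equality and constants are allowed. A *guarded existential rule* is a sentence $\forall\bar x\,(\beta\to\exists\bar y\,\eta)$, where $\beta$ and $\eta$ are conjunctions of constant-free relational atoms and some atom of $\beta$ contains all of $\bar x$. We omit leading universal quantifiers. Structures $\mathfrak A,\mathfrak B$ have universes $A,B$, which may be infinite. Let $\mathsf{tower}(0,n)=n$ and $\mathsf{tower}(k+1,n)=2^{\mathsf{tower}(k,n)}$.

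**Circumscription.** A *pattern* $\mathsf{CP}$ specifies disjoint finite sets of *minimized* and *fixed* unary predicates, and a strict partial order $\prec$ on the minimized ones. All other predicates vary. We write $\mathfrak B<_{\mathsf{CP}}\mathfrak A$ if the two structures have the same universe, agree on constants and fixed predicates, and satisfy the following:

- whenever $P$ is minimized and $P^{\mathfrak B}\not\subseteq P^{\mathfrak A}$, some $P'\prec P$ has $P'^{\mathfrak B}\subsetneq P'^{\mathfrak A}$;
- some minimized $P$ has $P^{\mathfrak B}\subsetneq P^{\mathfrak A}$ while the structures agree on all $P'\prec P$.

Our lower bounds arrange the minimized predicates in a sequence of blocks, with $P\prec P'$ iff $P$ is in an earlier block than $P'$. The two conditions then say that the structures differ on some block, and that $P^{\mathfrak B}\subseteq P^{\mathfrak A}$ for all $P$ in the first such block.

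**Databases.** A *schema* $\mathbf S$ is a finite set of predicates of positive arity. An $\mathbf S$-*database* $D$ is a non-empty finite set of facts over $\mathbf S$. It has $|D|$ facts, and its set of constants is $\mathsf{adom}(D)$. Models of $D$ interpret these constants as themselves. The *Gaifman graph* of $D$ joins two distinct constants if they occur in a common fact, and graph notions apply to $D$ through this graph. A graph has *tree-depth* at most $d$ if its vertices form a rooted forest with at most $d$ levels such that each edge joins a vertex to one of its ancestors. A class of graphs is *hereditary* if it is closed under isomorphism and induced subgraphs.

A non-empty word $w=w_1\cdots w_n$ is represented by the database $D_w$ with facts $P_{w_i}(i)$ for $i\le n$ and $\mathsf{Next}(i,i+1)$ for $i<n$. A simple graph is represented by facts $V(v)$ for its vertices and $R(u,v),R(v,u)$ for its edges.

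A *property* is a class of $\mathbf S$-databases that is closed under isomorphism. To encode a database, we number its constants consecutively and list its facts. A property is *elementary* if, for some $p$, a deterministic Turing machine decides it from any such encoding within $\mathsf{tower}(p,|D|)$ steps.

**Ontology-mediated querying.** A *GF OMQ* is a triple $(\mathcal O,\mathsf{CP},q)$ with $\mathcal O$ a finite set of GF sentences and $q$ a Boolean union of conjunctive queries. It *holds on* $D$, written $(\mathcal O,D)\models_{\mathsf{CP}}q$, if $q$ is true in all $<_{\mathsf{CP}}$-minimal models of $\mathcal O$ and $D$. In a *rule OMQ*, $\mathcal O$ consists of guarded existential rules, no predicate is fixed, and $q$ is a nullary atom $\mathsf{goal}$. Every rule OMQ translates into an equivalent GF OMQ with the same query (Lutz and Manière 2024, Section 2). We use two further results of that paper, its Theorem 5 and Proposition 3.

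**Theorem 1** (Lutz and Manière).

1. *Every GF OMQ has elementary data complexity.*
2. *Let $\phi$ be a GF sentence, $\mathfrak A\models\phi$, and $\Sigma$ a set of unary predicates and constants that includes the constants used in equalities of $\phi$. Then $\phi$ has a model with at most $\mathsf{tower}(4^{|\Sigma|+4},|\phi|)$ elements that interprets the constants of $\phi$ as $\mathfrak A$ does, realizes the same 1-types over $\Sigma$, and realizes none of them more often.*

An OMQ *defines* a property $Q$ on a class $\mathcal C$ of databases if, for all $D\in\mathcal C$, it holds on $D$ iff $D\in Q$. Rule OMQs *capture* ELEMENTARY on $\mathcal C$ if every elementary property is defined on $\mathcal C$ by one of them. By Point 1, they can define nothing else.

**Example 1.** Let $D=\{\mathsf{Next}(1,2),\mathsf{Next}(2,3),\mathsf{Next}(3,4)\}$, take the rule $\mathsf{Next}(x,y)\to\mathsf{Dom}(x)\wedge\mathsf{Dom}(y)$, and minimize $\mathsf{Dom}$. Every minimal model has $\mathsf{Dom}=\{1,2,3,4\}$, but it may also contain $\mathsf{Next}(1,4)$. An existential rule that moves along $\mathsf{Next}$ can then skip positions 2 and 3. This is what our lower bounds have to prevent.

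## 3 Upper Bounds for Bounded Tree-Depth

We show that the data complexity collapses when tree-depth is bounded. An OMQ is *FO-rewritable* on a class of databases if, on this class, it agrees with a first-order sentence evaluated over the active domain. The sentence may use equality, including tests $x=c$ for the constants of the OMQ.

**Theorem 2.** *For every schema $\mathbf S$ and every $d$, every GF OMQ is FO-rewritable on the $\mathbf S$-databases of tree-depth at most $d$.*

Fix a GF OMQ $(\mathcal O,\mathsf{CP},q)$. Let $K$ be its set of constants, all of which we may assume to occur in $\mathcal O$. A *color* is a set of minimized predicates, fixed predicates, and members of $K$. A *frame* $(A,D,\lambda)$ consists of an $\mathbf S$-database $D$, a set $A\supseteq\mathsf{adom}(D)$, and a coloring $\lambda$ of $A$. Each $c\in K$ must belong to the color of exactly one element, and this element must be $c$ if $c\in\mathsf{adom}(D)$. Elements outside $\mathsf{adom}(D)$ are *anonymous*.

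A model of $D$ *realizes* the frame if it has universe $A$ and interprets the symbols in colors as $\lambda$ prescribes. Let $\mathcal U$ be the class of frames realized by a model of $\mathcal O$, and $\mathcal U'$ the class of those realized by a model of $\mathcal O$ in which $q$ is false.

The relation $<_{\mathsf{CP}}$ depends only on the colorings. In fact, whether $\mu<_{\mathsf{CP}}\lambda$ is determined by the set of *color pairs* $\{(\lambda(a),\mu(a))\mid a\in A\}$. Call $(A,D,\lambda)\in\mathcal U'$ a *counterframe* if there is no $(A,D,\mu)\in\mathcal U$ with $\mu<_{\mathsf{CP}}\lambda$. The OMQ fails on $D$ iff there is a counterframe over $D$.

A frame $(A',D',\lambda')$ *folds onto* $(A,D,\lambda)$ if there is a color-preserving surjection $h:A'\to A$ that maps each fact of $D'$ to a fact of $D$ and is injective on the elements of each fact. The next lemma is a version of the cloning argument of Lutz and Manière.

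**Lemma 1.** *A frame that folds onto a member of $\mathcal U$ is in $\mathcal U$, and likewise for $\mathcal U'$.*

*Proof.* Let $h$ be as above and let $\mathfrak A$ realize $(A,D,\lambda)$. Call a tuple over $A'$ *plain* if $h$ is injective on its set of entries. Define $\mathfrak A'$ on $A'$ by letting $R^{\mathfrak A'}$ consist of the plain tuples that $h$ maps into $R^{\mathfrak A}$, and by interpreting $K$ according to $\lambda'$. This realizes $(A',D',\lambda')$. For $c\in K$, the only preimage of $c^{\mathfrak A}$ is $c^{\mathfrak A'}$, so a plain tuple stays plain when this element is added.

We show by induction that $\mathfrak A'\models\varphi(\bar a)$ iff $\mathfrak A\models\varphi(h\bar a)$, for all plain $\bar a$ and GF formulas $\varphi$ with constants from $K$. Atoms and Boolean connectives are immediate. Consider $\exists\bar y\,(\alpha\wedge\psi)$. If $\bar b$ is a witness in $\mathfrak A'$, then $\bar a\bar b$ is plain because it satisfies the guard, and $h\bar b$ is a witness in $\mathfrak A$. If $\bar b$ is a witness in $\mathfrak A$, choose a right inverse $g$ of $h$ with $gh\bar a=\bar a$. Then $\bar a\,g\bar b$ is plain, and $g\bar b$ is a witness in $\mathfrak A'$.

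Thus $\mathfrak A\models\mathcal O$ implies $\mathfrak A'\models\mathcal O$. Since $h$ is a homomorphism, $\mathfrak A\not\models q$ implies $\mathfrak A'\not\models q$. ∎

**Lemma 2.** *In every infinite sequence $F_1,F_2,\dots$ of frames over databases of tree-depth at most $d$, there are $i<j$ such that $F_j$ folds onto $F_i$.*

*Proof.* Pass to a subsequence in which, for each color, the cardinality of the set of anonymous elements of that color is non-decreasing, and is either always or never zero. The anonymous part of a later frame then maps onto that of any earlier frame, preserving colors. It remains to deal with the databases.

Arrange each active domain in a forest that witnesses its tree-depth, and add a dummy root. The elements of each fact lie on one branch. For a non-dummy node $v$, let $v_i$ be its ancestor on level $i$, possibly $v$ itself. Label $v$ with its color and with all $(R,i_1,\dots,i_p)$ such that $R(v_{i_1},\dots,v_{i_p})$ is a fact. There are finitely many labels. A *morphism* of labeled trees preserves the root, the child relation, and labels. It maps facts to facts and is injective on branches. It therefore suffices to show that every infinite sequence of labeled trees of bounded height has $i<j$ with a surjective morphism $T_j\to T_i$.

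Define the *type* of a tree recursively as its root label together with the set of types of its immediate subtrees. There are finitely many types of each height, and between trees of the same type there is a morphism. We argue by induction on the height, and may assume that all $T_i$ have the same type. This settles the case of single nodes. For the induction step, the hypothesis and Higman's lemma (1952) give $i<j$ such that the immediate subtrees of $T_i$ are images, under surjective morphisms, of pairwise distinct immediate subtrees of $T_j$. Every other immediate subtree of $T_j$ maps into one of $T_i$ that has the same type. ∎

*Proof of Theorem 2.* Consider only databases of tree-depth at most $d$. By Lemmas 1 and 2, there are finite sets $\mathcal B$ and $\mathcal B'$ such that a frame is in $\mathcal U$ iff it folds onto a member of $\mathcal B$, and in $\mathcal U'$ iff it folds onto a member of $\mathcal B'$.

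Call a coloring $\lambda_0$ of $\mathsf{adom}(D)$ *legal* if each $c\in K$ is in the color of at most one element, and is in the color of $c$ when $c\in\mathsf{adom}(D)$. Its *profile* is the set of pairs $(F,Y)$, with $F\in\mathcal B\cup\mathcal B'$ and $Y$ a subset of the active domain of $F$, such that some map from $\mathsf{adom}(D)$ onto $Y$ preserves colors and facts and is injective on each fact. A frame that extends $\lambda_0$ folds onto $F$ iff, for some $(F,Y)$ in the profile, its anonymous part has a color-preserving map to $F$ that covers all elements outside $Y$. Hence membership in $\mathcal U$ and $\mathcal U'$ is determined by the profile and the colored anonymous part.

The *summary* of $\lambda_0$ consists of its profile, the colors it uses, and the set of all pairs
$$\big(\text{profile of }\mu_0,\ \text{set of color pairs of }\lambda_0\text{ and }\mu_0\big)$$
with $\mu_0$ a legal coloring of $\mathsf{adom}(D)$.

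Suppose that the legal colorings of $D$ and of $D'$ yield the same set of summaries, and let $(A,D,\lambda)$ be a counterframe. Keep its anonymous part, renamed to avoid $\mathsf{adom}(D')$, and replace $D$ by $D'$ with a coloring of the same summary. This gives a frame $(A',D',\lambda')\in\mathcal U'$. Assume that $(A',D',\mu')\in\mathcal U$ with $\mu'<_{\mathsf{CP}}\lambda'$. The summary provides a legal coloring of $\mathsf{adom}(D)$ with the same profile and color pairs as the restriction of $\mu'$ to $\mathsf{adom}(D')$. Extending it by $\mu'$ on the anonymous part gives $(A,D,\mu)\in\mathcal U$ with $\mu<_{\mathsf{CP}}\lambda$, a contradiction. So $D'$ also has a counterframe.

The answer on $D$ thus depends only on its set of summaries. There are finitely many summaries. For each, the existence of a legal coloring with that summary is expressible in monadic second-order logic (MSO), because colorings and maps into fixed finite sets are tuples of sets. Here we treat the tests $x=c$ as unary predicates. So the OMQ is MSO-definable. On finite relational structures of tree-depth at most $d$, every MSO sentence is equivalent to a first-order sentence (Elberfeld, Grohe, and Tantau 2016; Eickmeyer, Elberfeld, and Harwath 2017). ∎

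## 4 Lower Bounds for Guarded Existential Rules

We now show that rule OMQs define all elementary properties once the database contains a sufficiently long sequence of the following kind.

**Definition 1.** A *spine* of length $m\ge1$ in an $\mathbf S$-database $D$ is a sequence $a_1,\dots,a_m$ of distinct constants from $\mathsf{adom}(D)$ that satisfies one of these conditions:

- *(path)* it is an induced path in the Gaifman graph;
- *(chain)* for some binary $R\in\mathbf S$, we have $R(a_i,a_{i+1})\in D$ for all $i<m$, and $R(a_i,a_j)\in D$ only if $i<j$;
- *(clique)* for some binary $R\in\mathbf S$, we have $R(a_i,a_j)\in D$ iff $i\ne j$.

The maximum length of a spine in $D$ is denoted $\mathsf{sp}(D)$. Spines need not be marked in the data.

**Theorem 3.** *Let $Q$ be an elementary property of $\mathbf S$-databases and $s\ge0$. There is a rule OMQ such that for all $\mathbf S$-databases $D$:*

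1. *if $D\in Q$, then the OMQ holds on $D$;*
2. *if $D\notin Q$ and $|D|\le\mathsf{tower}(s,\mathsf{sp}(D))$, then it does not hold on $D$.*

*The OMQ is computable from $\mathbf S$, $s$, a machine for $Q$, and the height $p$ of its time bound.*

The rest of the section proves this theorem. We turn a spine into an order, lengthen the order, copy the database onto it, and run the machine on the copy.

### 4.1 Minimizing in Stages

It is convenient to use an intermediate language. A *clause* is a sentence $\alpha(\bar x)\to\exists\bar y\,\psi(\bar x,\bar y)$ without equality, constants, or nullary predicates. Here $\alpha$ is an atom that contains all of $\bar x$, the formula $\psi$ is quantifier-free, and $\bar y$ may be empty. A *program* is a sequence of *stages* $(\Phi_1,M_1),\dots,(\Phi_r,M_r)$. The $\Phi_j$ are finite sets of clauses, and the $M_j$ are pairwise disjoint finite sets of unary predicates. We say that Stage $j$ *minimizes* $M_j$.

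Fix a database $D$. A *$j$-model* is a model of $D$ and $\Phi_1,\dots,\Phi_j$. A $j$-model $\mathfrak B$ *undercuts* $\mathfrak A$ at Stage $j$ if

- $B=A$ and the structures agree on $M_1,\dots,M_{j-1}$, and
- $P^{\mathfrak B}\subseteq P^{\mathfrak A}$ for all $P\in M_j$, with at least one inclusion strict.

A $j$-model is *$j$-optimal* if it is not undercut at any stage $i\le j$. The program *accepts* $D$ if there is an $r$-optimal structure with at least two elements. Being undercut at Stage $i$ depends only on the universe and on $M_1,\dots,M_i$, which gives the following.

> (†) A $j$-model that shares its universe and the interpretation of $M_1,\dots,M_j$ with a $j$-optimal structure is $j$-optimal.

In particular, a structure that undercuts a $j$-optimal one at Stage $j+1$ is itself $j$-optimal.

**Lemma 3.** *From a program and a schema $\mathbf S$, one can compute a rule OMQ that fails on exactly those $\mathbf S$-databases that the program accepts.*

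Let $L$ be a unary predicate with associated predicates $\mathsf{Min},\mathsf{Max},\mathsf{Succ}$. We say that $L$ *is an order* of length $\ell\ge1$ in a structure if its elements can be listed without repetition as $z_1,\dots,z_\ell$ such that $\mathsf{Min}=\{z_1\}$, $\mathsf{Max}=\{z_\ell\}$, and $\mathsf{Succ}=\{(z_i,z_{i+1})\mid i<\ell\}$. An *$L$-clause* is like a clause, except that its right-hand side is any equality-free formula whose quantifiers are all relativized to $L$.

**Lemma 4.** *Every $L$-clause can be effectively converted into finitely many clauses with fresh predicates such that, in every structure in which $L$ is an order, the $L$-clause holds iff some interpretation of the fresh predicates satisfies these clauses.*

Both lemmas are proved in the appendix. We use an $L$-clause in Stage $j$ only if $L$ is an order in all $(j-1)$-optimal structures. By (†), it then has its intended meaning in all structures that matter, and we leave its fresh predicates implicit.

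In the program below, the predicates minimized by a stage do not occur in earlier stages. By (†), reinterpreting the predicates that are new in Stage $j$ preserves $(j-1)$-optimality.

### 4.2 From a Spine to an Order

**Stage 1** minimizes $\mathsf{Dom}$. It has the clauses $R(\bar x)\to\bigwedge_i\mathsf{Dom}(x_i)$ for $R\in\mathbf S$. A 1-model is 1-optimal iff $\mathsf{Dom}=\mathsf{adom}(D)$.

**Stage 2** guesses a candidate for a spine. It minimizes the *tags* $\mathsf{Out},C_0,C_1,C_2$, and $\mathsf{Ch}_R,\mathsf{Cl}_R$ for each binary $R\in\mathbf S$. Its first clauses say that all tags and a predicate $L$ are contained in $\mathsf{Dom}$, that each element of $\mathsf{Dom}$ has exactly one tag, and that such an element is in $L$ iff its tag is not $\mathsf{Out}$. For all $R\in\mathbf S$ of suitable arity, positions $i,j$, and $c\in\mathbb Z_3$, it further contains
$$
\begin{aligned}
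E(x,y)&\to L(x)\wedge L(y)\\
R(\bar x)&\to\big(C_c(x_i)\wedge C_{c+1}(x_j)\to E(x_i,x_j)\big)\\
R(x,y)&\to\big(\mathsf{Ch}_R(x)\wedge\mathsf{Ch}_R(y)\to E(x,y)\big)\\
R(x,y)&\to\big(\mathsf{Cl}_R(x)\wedge\mathsf{Cl}_R(y)\to E(x,y)\vee E(y,x)\big).
\end{aligned}
$$
No partition of $\mathsf{Dom}$ is smaller than another, so every 1-optimal 2-model is 2-optimal. Minimizing the tags only serves to freeze them for later stages, as in de Kleer and Konolige (1989).

A *fork* in the digraph $(L,E)$ is a triple of pairwise disjoint sets $X,Y_1,Y_2\subseteq L$ such that $Y_1$ and $Y_2$ are non-empty and every edge that ends in $X\cup Y_1\cup Y_2$ starts in $X$. A digraph with a Hamiltonian path has no fork. Indeed, take one vertex from each of $Y_1$ and $Y_2$ and walk backwards along the path from the later one. All earlier vertices must be in $X$, including the other chosen vertex.

**Stage 3** minimizes $\mathsf{Flag}$, which can be empty only if there is a fork. Its clauses say that $X,Y_1,Y_2$ are pairwise disjoint subsets of $L$, and that
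$$
\begin{aligned}
E(x,y)&\to\big(X(y)\vee Y_1(y)\vee Y_2(y)\to X(x)\big)\\
\mathsf{Dom}(x)&\to\exists y\,\exists y'\,\big(\mathsf{Flag}(y)\vee(Y_1(y)\wedge Y_2(y'))\big).
\end{aligned}
$$

**Stage 4** minimizes nothing. It demands that $\mathsf{Flag}$ is non-empty and sorts $(L,E)$ topologically. The atom $\mathsf{Seen}(x,z)$ is meant to say that $x$ comes no later than $z$. The predicates $W$ and $W'$ carry every vertex and every edge along the order.
$$
\begin{aligned}
\mathsf{Dom}(x)&\to\exists y\,\exists z\,(\mathsf{Flag}(y)\wedge\mathsf{Min}(z))&&(1)\\
\mathsf{Min}(z)&\to L(z),\qquad\mathsf{Max}(z)\to L(z)&&(2)\\
\mathsf{Succ}(z,z')&\to L(z)\wedge L(z')\wedge\neg\mathsf{Max}(z)&&(3)\\
E(x,y)&\to\neg\mathsf{Min}(y)&&(4)\\
L(x)&\to\exists z\,\big(\mathsf{Min}(z)\wedge W(x,z)\wedge(\mathsf{Seen}(x,z)\leftrightarrow\mathsf{Min}(x))\big)&&(5)\\
W(x,z)&\to\exists z'\,\big(\mathsf{Max}(z)\vee\big[\mathsf{Succ}(z,z')\wedge W(x,z')\\
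&\qquad\quad\wedge(\mathsf{Seen}(x,z')\leftrightarrow(\mathsf{Seen}(x,z)\vee\mathsf{Succ}(z,x)))\big]\big)&&(6)\\
W(x,z)&\to(\mathsf{Max}(z)\to\mathsf{Seen}(x,z))\wedge(\mathsf{Succ}(z,x)\to\neg\mathsf{Seen}(x,z))&&(7)\\
E(x,y)&\to\exists z\,(\mathsf{Min}(z)\wedge W'(x,y,z))&&(8)\\
W'(x,y,z)&\to\exists z'\,\big(\mathsf{Max}(z)\vee[\mathsf{Succ}(z,z')\wedge W'(x,y,z')]\big)&&(9)\\
W'(x,y,z)&\to\big(\mathsf{Seen}(y,z)\vee\mathsf{Succ}(z,y)\to\mathsf{Seen}(x,z)\big)&&(10)
\end{aligned}
$$
These clauses alone do not make $\mathsf{Succ}$ functional. The following lemma, which is the heart of the proof, shows that they do so together with the absence of forks.

**Lemma 5.**

1. *$L$ is an order in every 4-optimal structure.*
2. *If $D$ has a spine of length $m$, then every set $A\supseteq\mathsf{adom}(D)$ is the universe of a 4-optimal structure in which $L$ has length $m$.*

*Proof.* For Point 1, take a 4-optimal structure. The set $L\subseteq\mathsf{adom}(D)$ is finite. By (1), $\mathsf{Flag}$ is non-empty. Thus $(L,E)$ has no fork, since a fork would allow us to empty $\mathsf{Flag}$ and undercut the structure at Stage 3.

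We construct distinct $z_1,z_2,\dots\in L$. With $X_i=\{z_1,\dots,z_i\}$, we maintain the following:

- (a) for $j<i$, the only $\mathsf{Succ}$-successor of $z_j$ is $z_{j+1}$;
- (b) $W(x,z_i)$ holds for all $x\in L$, and $W'(x,y,z_i)$ holds for all $(x,y)\in E$;
- (c) for all $x\in L$, $\mathsf{Seen}(x,z_i)$ holds iff $x\in X_i$.

By (1) and (2), $\mathsf{Min}$ is a non-empty subset of $L$. By (4), two distinct elements $y,y'\in\mathsf{Min}$ would give the fork $(\emptyset,\{y\},\{y'\})$. So $\mathsf{Min}$ is a singleton $\{z_1\}$. The witnesses in (5) and (8) must then be $z_1$, which establishes (b) and (c) for $i=1$.

Suppose that $z_i$ has been constructed and $z_i\notin\mathsf{Max}$. Let $Z$ be the set of its $\mathsf{Succ}$-successors. By (b), Clauses (6), (7), (9), and (10) apply with $z=z_i$ to all vertices and edges. The set $Z$ is non-empty by (6), contained in $L$ by (3), and disjoint from $X_i$ by (7) and (c). By (10) and (c), every edge that ends in $X_i\cup Z$ starts in $X_i$. Two distinct elements $y,y'\in Z$ would thus give the fork $(X_i,\{y\},\{y'\})$. So $Z$ is a singleton $\{z_{i+1}\}$. All witnesses in (6) and (9) for $z=z_i$ must be $z_{i+1}$, which establishes (a)–(c) for $i+1$.

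As $L$ is finite, we reach some $z_\ell\in\mathsf{Max}$. By (7) and (c), $L=X_\ell$. By (3), $z_\ell$ has no successor and no earlier $z_j$ is in $\mathsf{Max}$. With (2), (3), and (a), this shows that $L$ is an order.

For Point 2, let $a_1,\dots,a_m$ be a spine. Interpret $\mathbf S$ as in $D$ and set $\mathsf{Dom}=\mathsf{adom}(D)$. Tag $a_i$ with $C_{i\bmod3}$, $\mathsf{Ch}_R$, or $\mathsf{Cl}_R$, according to the kind of spine, and tag all other constants with $\mathsf{Out}$. Let $L$ be the order $a_1,\dots,a_m$, and set
$$E=\{(a_i,a_j)\mid i<j\},\quad\mathsf{Seen}=\{(a_i,a_j)\mid i\le j\},\quad W=L\times L,\quad W'=E\times L.$$
Let $\mathsf{Flag}$ be a singleton and $X=Y_1=Y_2=\emptyset$. This is a 4-model. In the path case, Stage 2 is satisfied because the path is induced and $c-1\ne c+1$ in $\mathbb Z_3$.

The structure is 2-optimal, and nothing is undercut at Stage 4. A structure that undercuts it at Stage 3 has the same tags, hence the same $L$, and an empty $\mathsf{Flag}$. So its digraph $(L,E)$ has a fork. But it is a model of $D$ and of Stage 2. In the path and chain cases, its relation $E$ therefore contains all pairs $(a_i,a_{i+1})$. In the clique case, $E$ contains a tournament on $L$, and every tournament has a Hamiltonian path. In each case there is no fork, a contradiction. ∎

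### 4.3 From an Order to a Computation

Let the machine $\mathcal M$ decide $Q$ within $\mathsf{tower}(p,|D|)$ steps. Increase $p$ so that this number always exceeds $|D|$ and $|\mathsf{adom}(D)|$, and put $k=p+s$. Write $L_0$ for the order from Lemma 5.

**Stage $4+i$**, for $1\le i\le k$, minimizes a new predicate $L_i$. To describe it, write $L$ for $L_{i-1}$, and use primes for $L_i$ and its associated predicates. If $L$ is the order $z_1,\dots,z_\ell$, then a new binary predicate $\mathsf{Bit}$ assigns to each element $x$ the number
$$\mathsf{val}(x)=\sum\{2^{j-1}\mid\mathsf{Bit}(x,z_j)\}.$$
Let $\mathsf{zero}(x)$ and $\mathsf{ones}(x)$ say that all bits of $x$ are 0 and that all are 1, respectively. Let $\mathsf{inc}(x,y)$ say that $\mathsf{ones}(x)$ fails, that the first bits of $x$ and $y$ differ, and that any later bit differs iff the preceding bit is 1 in $x$ and 0 in $y$. This means $\mathsf{val}(y)=\mathsf{val}(x)+1$. All three formulas are equality-free and quantify only over $L$. The stage contains
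$$
\begin{aligned}
\mathsf{Dom}(x)&\to\exists y\,\mathsf{Min}'(y)\\
\mathsf{Min}'(x)&\to L'(x),\qquad\mathsf{Max}'(x)\to L'(x)\\
L'(x)&\to(\mathsf{Min}'(x)\leftrightarrow\mathsf{zero}(x))\wedge(\mathsf{Max}'(x)\leftrightarrow\mathsf{ones}(x))\\
L'(x)&\to\exists y\,(\mathsf{Max}'(x)\vee\mathsf{Succ}'(x,y))\\
\mathsf{Succ}'(x,y)&\to L'(x)\wedge L'(y)\wedge\mathsf{inc}(x,y).
\end{aligned}
$$

**Lemma 6.** *In every $(4+i)$-optimal structure, $L_i$ is an order of length $2^{|L_{i-1}|}$. Every $(3+i)$-optimal structure with at least $2^{|L_{i-1}|}$ elements becomes $(4+i)$-optimal under some interpretation of the new predicates.*

*Proof.* By induction, $L$ is an order in all $(3+i)$-optimal structures. Consider such a structure and let $\ell=|L|$. If it satisfies the stage, then $\mathsf{val}$ maps $L'$ onto $\{0,\dots,2^\ell-1\}$. Conversely, any set of exactly $2^\ell$ elements can serve as $L'$, by numbering it. A structure that undercuts ours at this stage has the same set $L$, and $L$ is an order in it by (†). Hence a $(3+i)$-optimal model of the stage is $(4+i)$-optimal iff $|L'|=2^\ell$. In that case $\mathsf{val}$ is bijective on $L'$, and the clauses make $L'$ an order. ∎

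From now on, $L$ denotes $L_k$.

**Stage $k+5$** minimizes $\mathsf{Free}$. It contains the $L$-clause
$$
\begin{aligned}
L(z)\to\forall z'{\in}L\,\Big(\mathsf{Eq}(z,z')\leftrightarrow\big[&(\mathsf{Min}(z)\wedge\mathsf{Min}(z'))\ \vee\\
&\exists u,u'{\in}L\,(\mathsf{Succ}(u,z)\wedge\mathsf{Succ}(u',z')\wedge\mathsf{Eq}(u,u'))\big]\Big).
\end{aligned}
$$
By induction along the order, this holds iff $\mathsf{Eq}$ is the identity on $L$. We may therefore use equality between elements of $L$. The remaining clauses say that $H$ is a function from $\mathsf{Dom}$ onto $L\setminus\mathsf{Free}$:
$$
\begin{aligned}
\mathsf{Free}(z)&\to L(z)\\
H(x,z)&\to\mathsf{Dom}(x)\wedge L(z)\wedge\neg\mathsf{Free}(z)\\
\mathsf{Dom}(x)&\to\exists z{\in}L\,\big(H(x,z)\wedge\forall z'{\in}L\,(H(x,z')\to\mathsf{Eq}(z,z'))\big)\\
L(z)&\to\exists x\,(\mathsf{Free}(z)\vee H(x,z)).
\end{aligned}
$$

**Stage $k+6$** minimizes $\mathsf{Count}$. It uses a copy $R^\circ$ of each $R\in\mathbf S$ and contains
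$$
\begin{aligned}
\mathsf{Dom}(x)&\to\exists z\,\mathsf{Free}(z),&\mathsf{Count}(u)&\to L(u),\\
R(\bar x)&\to\exists\bar z\,\big(R^\circ(\bar z)\wedge\textstyle\bigwedge_iH(x_i,z_i)\big),\qquad&R^\circ(\bar z)&\to\textstyle\bigwedge_iL(z_i).
\end{aligned}
$$
In a given structure, let $D^\circ$ be the set of facts $R(\bar z)$ such that $R^\circ(\bar z)$ holds. The stage also has an $L$-clause with left-hand side $\mathsf{Dom}(x)$ which says that new relations $I_R(\bar z,u)$, restricted to $L$, together define an injection from $D^\circ$ to $\mathsf{Count}$. This is a first-order statement about $L$.

**Lemma 7.** *In every $(k+6)$-optimal structure, $D^\circ$ is isomorphic to $D$. Every $(k+4)$-optimal structure in which $|L|$ exceeds $|D|$ and $|\mathsf{adom}(D)|$ becomes $(k+6)$-optimal under some interpretation of $\mathbf S$ and of the new predicates.*

*Proof.* Predicates from $\mathbf S$ occur in our program only as left-hand sides of clauses. Shrinking them to their extension in $D$ therefore preserves all clauses.

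Take a $(k+6)$-optimal structure. In it, $\mathsf{Free}$ is non-empty. If two constants had the same $H$-image, we could send one of them to an element of $\mathsf{Free}$ instead, remove that element from $\mathsf{Free}$, and so undercut at Stage $k+5$. Thus $H$ is injective. Since $H(D)\subseteq D^\circ$, we have
$$|D|=|H(D)|\le|D^\circ|\le|\mathsf{Count}|.$$
Suppose that $|\mathsf{Count}|>|D|$. Shrink $\mathbf S$ to $D$, replace $D^\circ$ by $H(D)$, keep only $|D|$ elements of $\mathsf{Count}$, and choose the $I_R$ accordingly. This undercuts at Stage $k+6$. So $|\mathsf{Count}|=|D|$, and hence $D^\circ=H(D)$.

For the second statement, shrink $\mathbf S$ to $D$, let $\mathsf{Eq}$ be the identity, choose an injective $H$, and let $\mathsf{Free}$ be the rest of $L$. Take $D^\circ=H(D)$ and a set $\mathsf{Count}\subseteq L$ of size $|D|$, with a bijection between them. The result is not undercut at Stage $k+5$, because $|L\setminus\mathsf{Free}|$ cannot exceed $|\mathsf{adom}(D)|$. A structure that undercuts it at Stage $k+6$ has the same $L$ and $\mathsf{Free}$. Its function $H$ is thus injective, and its $\mathsf{Count}$ has at least $|D|$ elements, a contradiction. ∎

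**Stage $k+7$** minimizes nothing. Consider the finite structures over $\mathsf{Min},\mathsf{Max},\mathsf{Succ}$ and the $R^\circ$ whose universe is an order, of length $N$ say, and for which $\mathcal M$ rejects $D^\circ$ within $N$ steps. Here the constants of $D^\circ$ are numbered along the order. This class is closed under isomorphism and decidable in polynomial time. By Fagin's theorem (1974), every isomorphism-closed class of finite structures in NP is defined by an existential second-order sentence. Let $\exists\bar T\,\theta$ be such a sentence for our class, with $\bar T$ new predicates. The stage consists of the $L$-clause $\mathsf{Dom}(x)\to\theta^L$, where $\theta^L$ is $\theta$ with quantifiers relativized to $L$ and $\mathsf{Eq}$ in place of equality.

*Proof of Theorem 3.* Apply Lemma 3 to this program. Suppose that the program accepts $D$. In a $(k+7)$-optimal structure, $L$ is an order, $D^\circ$ is isomorphic to $D$, and $\mathcal M$ rejects $D^\circ$. Hence $D\notin Q$, which proves Point 1.

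Now let $D\notin Q$ and $|D|\le\mathsf{tower}(s,m)$, where $m=\mathsf{sp}(D)$. Put
$$N=\mathsf{tower}(k,m)=\mathsf{tower}(p,\mathsf{tower}(s,m))\ge\mathsf{tower}(p,|D|).$$
Choose a universe of size $N\ge2$ that contains $\mathsf{adom}(D)$. Lemmas 5–7 give a $(k+6)$-optimal structure on it in which $|L|=N$ and $D^\circ$ is isomorphic to $D$. The machine rejects $D^\circ$ within $N$ steps, so $\bar T$ can be interpreted to satisfy the last stage. The program accepts $D$, which proves Point 2. All steps of the construction are effective. ∎

## 5 Capturing Results and Dichotomies

We combine the two previous sections, starting with classes on which the expressive power is now known exactly.

**Corollary 1.** *Rule OMQs capture ELEMENTARY on every class of $\mathbf S$-databases in which $|D|$ is bounded by an elementary function of $\mathsf{sp}(D)$. For fixed $d$ and $t$, this includes:*

1. *words, and databases in which a binary predicate is a strict linear order or a successor relation on the active domain;*
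2. *connected databases of degree at most $d$;*
3. *connected graphs with no induced star $K_{1,t}$;*
4. *databases whose Gaifman graph has a Hamiltonian path and no subgraph $K_{t,t}$.*

*Proof.* The general statement is immediate from Theorem 3. Since $|D|$ is polynomial in $n=|\mathsf{adom}(D)|$, it remains to bound $n$ in terms of $m=\mathsf{sp}(D)$. In Case 1, $n=m$. Shortest paths are induced, so a connected database has diameter below $m$. This gives $n\le(d+1)^m$ in Case 2. In Case 3, no neighborhood contains a clique of size $m$ or an independent set of size $t$. By Ramsey's theorem all degrees are below $2^{m+t}$, and so $n\le2^{(m+t)m}$. In Case 4, there is an induced path on $\Omega(\log\log n/\log\log\log n)$ vertices (Hunter et al. 2024, Theorem 1.1). ∎

For data complexity, tree-depth is the exact dividing line.

**Theorem 4.** *Let $\mathcal G$ be a hereditary class of graphs, and consider the databases whose Gaifman graph is in $\mathcal G$.*

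1. *If $\mathcal G$ has bounded tree-depth, then over every schema, every GF OMQ is FO-rewritable on these databases, and thus in AC$^0$.*
2. *Otherwise, for every $k\ge1$, some rule OMQ is $k$-Exp-hard on these databases. A schema with two unary and two binary predicates suffices.*

*Proof.* Point 1 is Theorem 2. For Point 2, the graphs in $\mathcal G$ contain arbitrarily long paths, as otherwise their depth-first search forests would bound the tree-depth. Galvin, Rival, and Sands (1982) showed that, for every $t$, a graph with a sufficiently long path has an induced path on $t$ vertices or a subgraph $K_{t,t}$. By Ramsey's theorem, a large complete bipartite subgraph yields a large clique or a large induced complete bipartite subgraph. So $\mathcal G$ contains all paths, all cliques, or all graphs $K_{\lceil n/2\rceil,\lfloor n/2\rfloor}$. In each case, we can construct in logarithmic space a graph $G_n\in\mathcal G$ with Hamiltonian path $1,\dots,n$.

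Take a $k$-Exp-complete language over $\{0,1\}$. Map a word $w$ of length $n$ to $D_w$, extended by facts $\mathsf{Pad}(i,j)$ for the edges of $G_n$. This database has Gaifman graph $G_n$, size $O(n^2)$, and a chain of length $n$. It determines $w$, so Corollary 1 gives a rule OMQ that holds on it iff $w$ is in the language. ∎

The next theorem shows that Corollary 1 is tight in two respects.

**Theorem 5.**

1. *Rule OMQs capture ELEMENTARY on the connected graphs of a hereditary class $\mathcal G$ iff some star is not in $\mathcal G$.*
2. *Let $f:\mathbb N\to\mathbb N$. Rule OMQs capture ELEMENTARY on the graphs $D$ with $|D|\le f(\mathsf{sp}(D))$ iff $f$ is bounded by an elementary function.*

*In both negative cases, no GF OMQ with an atomic query defines the property of having an even number of vertices.*

*Proof.* Both "if" directions follow from Corollary 1. Stars have tree-depth two, and no first-order sentence defines parity on them. So Theorem 2 gives the rest of Point 1.

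For Point 2, fix a GF OMQ whose query $q$ is a ground atom, and use the notation of Section 3. Let $G_{m,n}$ consist of a path on $m\ge2$ vertices and $n$ isolated vertices, with no vertex in $K$. Then $\mathsf{sp}(G_{m,n})=m$. For a threshold $t\ge1$, the *census* of a frame over $G_{m,n}$ records the coloring of the path. For each color, it also records the numbers of isolated vertices and of anonymous elements of that color, both truncated at $t$.

We claim that, for some $t=t(m)$ elementary in $m$, the census determines membership in $\mathcal U$ and in $\mathcal U'$, independently of $n$. Let a model of $\mathcal O$ realize a frame $F$ over $G_{m,n}$. Mark each element with a fresh unary predicate that records its color and whether it is on the path, isolated, or anonymous. Let $\phi$ be the conjunction of $\mathcal O$, the facts of the path, and the markers of the path vertices. For $\mathcal U'$, also add $\neg q$. Apply Point 2 of Theorem 1, with $\Sigma$ consisting of $V$, the markers, and all symbols in colors. Since $|\Sigma|$ is constant and $|\phi|$ is polynomial in $m$, the resulting model has at most $t(m)$ elements, for an elementary function $t$.

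This model realizes the same 1-types, so its markers still record the colors correctly and the elements marked as isolated are in $V$. No type occurs more often, so the elements marked as path vertices are exactly the $m$ given ones. After renaming elements, the model thus realizes a frame $F_0$ over some $G_{m,n_0}$, with the path colored as in $F$. Each count in $F_0$ is at most $t$, at most the count in $F$, and zero only if it is zero in $F$. Every frame with the census of $F$ therefore folds onto $F_0$, and the claim follows from Lemma 1.

Let $\gamma$ be the number of colors. Suppose that $n\ge t\gamma^2$ and that $G_{m,n}$ has a counterframe. Some set $C$ of at least $t\gamma$ isolated vertices has a single color. Add an isolated vertex $b$ of that color, and call the resulting coloring $\lambda$. The census is unchanged, so the new frame is in $\mathcal U'$. Assume that $\mu<_{\mathsf{CP}}\lambda$ gives a frame in $\mathcal U$. More than $t$ elements of $C\cup\{b\}$ have the same $\mu$-color, and by symmetry we may take $b$ to be one of them. Deleting $b$ changes neither the census of $\mu$ nor the set of color pairs. This contradicts the choice of the counterframe.

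Thus, for $n\ge t(m)\gamma^2$, failure on $G_{m,n}$ implies failure on $G_{m,n+1}$. If $f$ has no elementary bound, then $f(m)\ge3m+t(m)\gamma^2$ for some $m\ge2$. Since $|G_{m,n}|=3m-2+n$, the class contains $G_{m,n}$ for three consecutive values $n\ge t(m)\gamma^2$. So the OMQ does not define parity on it. ∎

Finally, the complexity of an individual OMQ cannot be determined algorithmically. Without circumscription, containment and FO-rewritability are decidable for guarded rules (Barceló, Berger, and Pieris 2018; Barceló et al. 2018).

**Corollary 2.** *Fix $k\ge1$ and the schema of binary words. It is undecidable whether a rule OMQ has data complexity in $k$-Exp, whether it is FO-rewritable, and whether it holds on all databases. Hence containment of rule OMQs is undecidable.*

*Proof.* Fix an elementary language outside $k$-Exp. Given a Turing machine $T$, let $D\in Q_T$ iff $T$ does not halt on the empty input within $|D|$ steps, or $D$ represents a word of the language. A decider for $Q_T$ and an elementary time bound are computable from $T$. Apply Theorem 3 with $s=1$, which covers all words. If $T$ never halts, then the OMQ holds on all databases by Point 1 of that theorem. If $T$ halts, then the OMQ agrees with the language on all sufficiently long words, and is thus not in $k$-Exp. ∎

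## 6 Conclusion

The elementary upper bound of Lutz and Manière cannot be improved even on words, where every elementary property is expressible by circumscribed guarded rules. Among hereditary classes of Gaifman graphs, it can be improved exactly for those of bounded tree-depth, and there it drops to AC$^0$.

Some questions remain. Our growth condition is optimal as a condition on $|D|$ and $\mathsf{sp}(D)$, but we have not characterized all classes on which ELEMENTARY is captured. Is there a combinatorial characterization? Theorem 4 allows several predicates on a Gaifman graph. What is the classification when the databases are the unlabeled graphs themselves? The proof of Theorem 2 is not effective. Can the rewritings be computed, and how large must they be?

## A Proofs for Section 4

### A.1 Proof of Lemma 3

We use prioritized error predicates as Lutz and Manière do. Disjunction is simulated by choosing from a two-element set, a familiar use of closed predicates (see, e.g., Benedikt et al. 2016).

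Let $\tau$ consist of $\mathbf S$ and the predicates of the program. All other predicates below are fresh. Write $\bot_j$ for $\exists w\,\mathsf{Err}_j(w)$. The ontology $\mathcal O$ contains
$$
\begin{aligned}
R(\bar x)&\to\exists u\,\exists v\,(\mathsf{True}(u)\wedge\mathsf{False}(v)\wedge\mathsf{Bool}(u)\wedge\mathsf{Bool}(v))&&(R\in\mathbf S)\\
\mathsf{True}(u)\wedge\mathsf{False}(u)&\to\bot_0\\
V_R(\bar x,u)\wedge\mathsf{True}(u)&\to R(\bar x)&&(R\in\tau)\\
V_R(\bar x,u)\wedge\mathsf{False}(u)&\to\overline R(\bar x)&&(R\in\tau)\\
R(\bar x)\wedge\overline R(\bar x)&\to\bot_0&&(R\in\tau)\\
\mathsf{Err}_j(w)&\to\mathsf{goal}&&(0\le j\le r).
\end{aligned}
$$
For each $j$ and each clause $\alpha(\bar x)\to\exists\bar y\,\psi$ in $\Phi_j$, take a separate predicate $J$ and add
$$
\begin{aligned}
\alpha(\bar x)&\to\exists\bar y\,J(\bar x,\bar y)\\
J(\bar x,\bar y)&\to\exists u\,(V_R(\bar z,u)\wedge\mathsf{Bool}(u))\qquad\text{for each atom }R(\bar z)\text{ of }\psi\\
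J(\bar x,\bar y)\wedge\delta&\to\bot_j.
\end{aligned}
$$
In the last rule, $\delta$ ranges over the truth assignments to the atoms of $\psi$ that falsify $\psi$. Each is written as the conjunction of $R(\bar z)$ for the true atoms and $\overline R(\bar z)$ for the false ones. All rules are guarded. The pattern $\mathsf{CP}$ has the blocks
$$\{\mathsf{Err}_0\},\ \{\mathsf{Bool}\},\ \{\mathsf{Err}_1\},\ M_1,\ \dots,\ \{\mathsf{Err}_r\},\ M_r.$$

*Decoding.* In a model of $\mathcal O$ and $D$ with $\mathsf{Err}_0=\emptyset$, the set $\mathsf{Bool}$ contains an element of $\mathsf{True}$ and a different element of $\mathsf{False}$. Suppose that it contains nothing else. For each tuple in $J$ and each atom $R(\bar z)$ of $\psi$, exactly one of $R(\bar z)$ and $\overline R(\bar z)$ then holds. So if $\mathsf{Err}_j=\emptyset$, all tuples in $J$ satisfy $\psi$, and the model satisfies $\Phi_j$.

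*Encoding.* Let $\mathfrak B$ be a model of $D$ with distinct elements $u,v$. Obtain $\mathfrak B^*$ by setting $\mathsf{True}=\{u\}$, $\mathsf{False}=\{v\}$, $\mathsf{Bool}=\{u,v\}$, and $\mathsf{Err}_0=\emptyset$. Let $\overline R$ be the complement of $R$, and $V_R=(R\times\{u\})\cup(\overline R\times\{v\})$. If $\mathfrak B\models\Phi_j$, let $\mathsf{Err}_j$ be empty and let each $J$ of that stage consist of the tuples that satisfy its $\psi$. Otherwise, make $\mathsf{Err}_j$ and these $J$ total. Let $\mathsf{goal}$ hold iff some error predicate is non-empty. Then $\mathfrak B^*$ is a model of $\mathcal O$ and $D$.

Now let $\mathfrak A$ be a minimal model of $\mathcal O$ and $D$ in which $\mathsf{goal}$ is false. All error predicates are empty, so $\mathsf{Bool}$ contains two distinct elements $u,v$. It contains no others, since otherwise $\mathfrak A^*<_{\mathsf{CP}}\mathfrak A$. By decoding, $\mathfrak A$ is an $r$-model. If $\mathfrak B$ undercut it at Stage $j$, then $\mathfrak B^*$, formed with the same $u,v$, would agree with $\mathfrak A$ on all blocks before $M_j$ and be smaller on $M_j$. Hence $\mathfrak A$ is $r$-optimal, and the program accepts $D$.

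Conversely, let $\mathfrak A$ be $r$-optimal with at least two elements. Then $\mathsf{goal}$ is false in $\mathfrak A^*$. Suppose that $\mathfrak B<_{\mathsf{CP}}\mathfrak A^*$ is a model of $\mathcal O$ and $D$, and consider the first block on which the two differ. It is not an error predicate, as these are empty in $\mathfrak A^*$. It is not $\mathsf{Bool}$, which needs two elements when $\mathsf{Err}_0$ is empty. So it is some $M_j$. By decoding, $\mathfrak B$ is a $j$-model, and it undercuts $\mathfrak A$ at Stage $j$. This contradiction shows that $\mathfrak A^*$ is minimal, so the OMQ fails on $D$. ∎

### A.2 Proof of Lemma 4

Since $L$ is non-empty, we may write the $L$-clause as
$$\alpha(\bar x)\to\mathsf Q_1z_1{\in}L\ \cdots\ \mathsf Q_pz_p{\in}L\ \psi$$
with $\psi$ quantifier-free. Let $\theta_i$ be the right-hand side without its first $i$ quantifiers. Take fresh predicates $G_0,\dots,G_p$ and the clauses $\alpha(\bar x)\to G_0(\bar x)$ and $G_p(\bar x,\bar z)\to\psi$. If $\mathsf Q_i=\exists$, add
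$$G_{i-1}(\bar u)\to\exists z\,(L(z)\wedge G_i(\bar u,z)).$$
If $\mathsf Q_i=\forall$, add
$$
\begin{aligned}
G_{i-1}(\bar u)&\to\exists z\,(\mathsf{Min}(z)\wedge G_i(\bar u,z))\\
G_i(\bar u,z)&\to\exists z'\,\big(\mathsf{Max}(z)\vee(\mathsf{Succ}(z,z')\wedge G_i(\bar u,z'))\big).
\end{aligned}
$$
When $L$ is an order, the last two clauses force $G_{i-1}\times L\subseteq G_i$. Downward induction on $i$ then shows that all tuples in $G_i$ satisfy $\theta_i$, so the $L$-clause holds.

Conversely, suppose that the $L$-clause holds. Let $G_0$ consist of the tuples that satisfy $\alpha$, and let $G_i$ consist of the tuples in $G_{i-1}\times L$ that satisfy $\theta_i$. For universal $\mathsf Q_i$ this is all of $G_{i-1}\times L$, and so every clause is satisfied. ∎
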